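# Error probability guaranteed by pairwise distances between characters

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper asks how small an error probability can be guaranteed when all that is known of a recognition system is a lower bound on the distance between every two characters in every feature. Let the characters be numbered $1,\dots,m$, where $m\ge2$, let $p_i$ be the probability that the unknown character $\Theta$ is $i$, and let $X_1,\dots,X_n$ be the features, which may be dependent. Write $f_{ik}$ for the pdf of $X_k$ given $\Theta=i$ and given the earlier features; discrete features are included. With $w_i(k)=p_if_{i1}\cdots f_{ik}$, the Bayes decision function has error probability

$$P_e=\int\Big[\sum_i w_i(n)-\max_i w_i(n)\Big].\tag{1}$$

Let $D$ be any bounded $f$-divergence [2], scaled so that its largest value is 1, and fix $0<\delta<1$. We call the system *separated* if

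$$D(f_{ik},f_{jk})\ge\delta\tag{2}$$

for all $i\ne j$, all $k$, and all values of the earlier features. Let $P^*(m,n)$ be the supremum of $P_e$ over separated systems, with arbitrary priors and feature spaces. It is the best bound that (2) implies.

Chu and Chueh [1] introduced this condition for independent features and the difference $D=\frac12\int|f-g|$. They bounded each two-character error by a majority vote and summed over pairs. Later bounds, through the Bhattacharyya, Chernoff and Rényi distances [7, 9, 15], improve the terms and keep the sum, as does the recent quantum bound [11]. For two characters, see also [8]. When $m$ is fixed, the sum has the right exponent [10]. When $m$ grows exponentially with $n$, it may count the same error many times, and the best exponent does not appear to have been determined.

We obtain the following results, with $D$ and $\delta$ fixed.

(a) For every $D$ and every $R\ge0$, if $n^{-1}\log m\to R$, then $P^*(m,n)=e^{-nE(R)+o(n)}$. The exponent is given in (8) by an optimization over a single feature.

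(b) There is a capacity $C$, given in (14), such that $E(R)>0$ exactly when $R<C$. For $R>C$ there are separated systems of independent, identically distributed features with $P_e\to1$. Summing over pairs yields $C$ if and only if (2) forces the Bhattacharyya coefficient to be at most $1-\delta$.

(c) If the features are independent and $D$ is of negative type, as the difference and the squared Hellinger distance are, the capacity is still $C$ when (2) holds only on the average over $k$.

Two limitations should be noted. The systems that attain our bounds have features with many values. They also use dependence, so that for independent features $E(R)$ is in general only a lower bound on the exponent. We show that it is exact for them at all rates in the Bhattacharyya case, and on an interval of rates below $C$ in the case of the difference.

Section 2 treats small alphabets. Section 3 derives the upper bound, and Section 4 constructs systems that attain it. Section 5 concerns the capacity, and Section 6 the distances of negative type. Section 7 gives the number of features required, with examples and a numerical comparison.

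## Small alphabets

The distances considered are $D(f,g)=\int\varphi(f,g)$, where $\varphi\ge0$ is continuous, convex and homogeneous of degree one on $[0,\infty)^2$, with $\varphi(1,1)=0$ and $\varphi(1,0)+\varphi(0,1)=1$. Every nonzero bounded $f$-divergence is a multiple of one of these. An unbounded one guarantees nothing, since it is infinite for a feature that reveals $\Theta$ with an arbitrarily small probability.

As $\varphi$ is subadditive,

$$D(f,g)\le\tfrac12\int|f-g|=1-\int\min(f,g),\qquad \int\sqrt{fg}\le\sqrt{1-D(f,g)^2},\tag{3}$$

the second inequality following from the first by the Cauchy–Schwarz inequality.

Call a family of pdfs *simple* if all are positive on a common finite set. To *mix* two families, place them on disjoint sets and select one set by a coin independent of $\Theta$. Integrals of homogeneous functions of degree one are then averaged.

**Lemma 1.** Let $F\ge0$ be continuous, concave and homogeneous of degree one. For any pdfs $f_1,\dots,f_m$ and any $\varepsilon>0$, there is a simple family for which $\int F(f_1,\dots,f_m)$ and all the $D(f_i,f_j)$ are smaller by at most $\varepsilon$.

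*Proof.* An $f$-divergence is the supremum of its values on finite partitions ([13], Theorem 7.6). Take a partition fine enough for all pairs. By Jensen's inequality, passing to it does not decrease $\int F$. Then perturb the probabilities to make them positive. ∎

A pair $f,g$ is *separated* if $D(f,g)\ge\delta$ and $D(g,f)\ge\delta$. For $0<t<1$, put

$$B(t)=-\log\sup\int f^{1-t}g^t,\qquad\beta=B(1/2),\tag{4}$$

with the supremum over separated pairs. Simple pairs give the same supremum: apply Lemma 1, and restore the separation by mixing in a nearly singular simple pair with a small weight. The function $B$ is concave and symmetric about $1/2$, so $B\le\beta$; and $\beta>0$ by (3). Summing over pairs gives the classical bound

$$P_e\le\sum_{i<j}\int\sqrt{w_i(n)w_j(n)}\le\tfrac12(m-1)e^{-n\beta}.\tag{5}$$

In the other direction, for every index $c$,

$$\sum_iw_i-\max_iw_i\ge\sum_{j\ne c}\min(w_c,w_j).\tag{6}$$

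Given a simple separated pair $f,g$, define the *star with center $c$* to be the following feature. Under a reference law, $W_1,\dots,W_m$ are independent with pdf $f$. Relative to this law, character $c$ has density 1, and character $i\ne c$ has density $g(W_i)/f(W_i)$. For any two characters, some coordinate has pdf $f$ under one and $g$ under the other. Hence the star satisfies (2).

**Theorem 1.** If $\log m=o(n)$, then $-n^{-1}\log P^*(m,n)\to\beta$.

*Proof.* Take a simple pair that nearly attains $\beta$, and mix it equally with its reverse. The resulting $\int f^{1-t}g^t$ is least at $t=1/2$. Use equal priors and $n$ independent stars with center 1. By (6) and Chernoff's theorem, $P_e\ge m^{-1}(\int\sqrt{fg})^ne^{-o(n)}$. Compare with (5). ∎

This case is essentially classical. For a large alphabet a new constraint appears: very many characters must all be distant from one another at once.

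## An upper bound

**Definition 1.** A *cloud* is a pair $(Y,L)$ of finite-valued random variables with $L>0$ and $\mathbb EL=1$. Its *separation* is $\mathbb E\varphi(L,L')$, where the prime denotes a copy drawn independently given $Y$. A *double cloud* consists of two clouds $(Y,L_1)$ and $(Y,L_2)$ with the same $Y$. Its separation is the least of the four numbers $\mathbb E\varphi(L_r,L_s')$, $r,s\in\{1,2\}$. Either object is *separated* if its separation is at least $\delta$.

One may think of $Y$ as the value of a feature and of $L$ as the likelihood of a randomly chosen character. Clouds are mixed by including the coin in $Y$.

If $L=K$ with probability $1/K$ and $L=0$ otherwise, then $\mathbb E\varphi(L,L')=1-1/K$. Perturbing this example, fix a cloud of separation at least $(1+\delta)/2$. For small $\gamma$, mixing it in with weight $2\gamma/(1-\delta)$ raises a separation of $\delta-\gamma$ to at least $\delta$, for clouds and double clouds alike. We call this a *repair*.

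Write $\|L\|_a=(\mathbb E[L^a\mid Y])^{1/a}$. For $0<t<1$ and $u>0$, let $b=(1-t)/u$ and

$$\Psi(t,u)=\mathbb E\big[\|L_1\|_b^{1-t}\,\|L_2\|_t^{t}\big],\qquad A(t,u)=-\log\sup\Psi(t,u),\tag{7}$$

with the supremum over separated double clouds. Define

$$E(R)=\sup_{0<t<1,\ u\ge1-t}\big[\min\{A(t,u),B(t)\}-uR\big].\tag{8}$$

In this range $b\le1$, so $\Psi\le1$ and $A\ge0$. Also $\Psi(\frac12,1)=\mathbb E\sqrt{L_1L_2'}\le e^{-\beta}$, since $L_1,L_2'$ form a separated pair of densities. It follows that $E$ is convex, nonincreasing and continuous on $[0,\infty)$, with $E(0)=\beta$ and $E(R)\ge\max(\beta-R,0)$.

**Theorem 2.** For every separated system, $0<t<1$ and $u\ge1-t$,

$$P_e\le\frac{44(n+1)^3}{(1-t)(1-\delta)^2}\;m^u\,e^{-n\min\{A(t,u),B(t)\}}.$$

*Proof.* Let $\eta=(1-\delta)/(4(n+1))$. Suppose that the pdfs $f_i$ are pairwise separated, and that $\mu,\nu$ are probability vectors with entries at most $\eta$. We claim that

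$$\int\Big(\sum_i\mu_if_i^b\Big)^u\sum_j\nu_jf_j^t\le(1+1/n)\,e^{-A}.\tag{9}$$

The integrand is a weighted geometric mean of two power means of orders at most 1, so it is concave and homogeneous. By Lemma 1, it suffices to treat a simple family with distances at least $\delta-\eta$. Take $Y$ uniform on its finite set, and regard the $f_i$ as densities relative to this law. Put $L_1=f_I(Y)$ and $L_2=f_J(Y)$, where $I\sim\mu$ and $J\sim\nu$ are independent of $Y$. This double cloud has separation at least $(\delta-\eta)(1-\eta)\ge\delta-2\eta$, and its $\Psi$ is the left side of (9). A repair with weight $1/(n+1)$ proves the claim.

Next define sets of characters $S_0\supset S_1\supset\dots\supset S_n$, with $S_0$ the whole alphabet. For $k<n$, repeatedly delete from $S_k$ a member of largest weight $w_i(k)$, as long as this weight exceeds $\eta$ times the total weight of the members still present. What remains is $S_{k+1}$. It depends only on $x_1,\dots,x_k$. Put

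$$U_k=\Big(\sum_{i\in S_k}w_i(k)^b\Big)^u\sum_{j\in S_k}w_j(k)^t.$$

Then $U_0\le m^{(1-b)u}m^{1-t}=m^u$. If $S_{k+1}$ has zero weight, then $U_{k+1}=0$. Otherwise, since $b,t\le1$, the probability vectors on $S_{k+1}$ proportional to $w_i(k)^b$ and $w_i(k)^t$ have entries at most $\eta$. By (9), $\int U_{k+1}\,dx_{k+1}\le(1+1/n)e^{-A}U_k$. Therefore

$$\int U_k\le e\,m^ue^{-kA}.\tag{10}$$

Let $c$ maximize $w_i(n)$. The integrand of (1) is $\sum_{j\ne c}\min(w_c(n),w_j(n))$. The terms with both $c$ and $j$ in $S_n$ total at most $U_n$. In every other term, bound the minimum by a geometric mean, giving the exponent $1-t$ to the member deleted first. The integrand is thus at most

$$U_n+\sum_{k<n}\ \sum_{i\in S_k\setminus S_{k+1}}\ \sum_{j\in S_k,\ j\ne i}w_i(n)^{1-t}w_j(n)^t.$$

By (4), the integral of a term over $x_{k+1},\dots,x_n$ is at most $e^{-(n-k)B}w_i(k)^{1-t}w_j(k)^t$.

Let $w^*$ be the largest $w_i(k)$ in $S_k$. If any deletion occurs at time $k$, the total weight is below $w^*/\eta$, and each deletion multiplies it by at most $1-\eta$. Hence

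$$\sum_{i\in S_k\setminus S_{k+1}}w_i(k)^{1-t}\le\sum_{r\ge0}\Big(\frac{(1-\eta)^rw^*}{\eta}\Big)^{1-t}\le\frac{(w^*)^{1-t}}{(1-t)\eta^2}.$$

Since $(w^*)^{1-t}$ is at most the first factor of $U_k$,

$$P_e\le\int U_n+\frac1{(1-t)\eta^2}\sum_{k<n}e^{-(n-k)B}\int U_k.$$

Now use (10) and $16e<44$. ∎

## Least favorable systems

The proof of Theorem 2 suggests a system in two stages. The first keeps many characters in contention. The second takes one character that has emerged and places all the others close to it. A division into two stages also underlies the straight-line bound of Shannon, Gallager and Berlekamp [16].

We use three known results.

(i) If the maximum of finitely many real convex functions on a convex set is everywhere at least $c$, then so is some convex combination of them [4].

(ii) For a continuous function that is concave in one variable on a compact convex set and convex in the other on a convex set, $\max\inf=\inf\max$ [17].

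(iii) Suppose $n^{-1}\log\mathbb EZ_n^s\to\kappa(s)$ for all real $s$, with $\kappa$ finite and differentiable. Then $n^{-1}\log Z_n$ satisfies the large deviation principle with rate $\kappa^*(z)=\sup_s[sz-\kappa(s)]$ (Gärtner–Ellis; [3], Theorem 2.3.6).

Let $E_1(R)$ be the supremum (8) with $A$ in place of $\min\{A,B\}$.

**Theorem 3.** If $n^{-1}\log m\to R\ge0$, then

$$-n^{-1}\log P^*(m,n)\to E(R).$$

The same holds if only equal priors and finite-valued features are admitted. If $R>0$ and $E(R)=E_1(R)$, it also holds when the features must be independent and identically distributed given $\Theta$.

*Proof.* By Theorems 1 and 2, it remains to bound $P^*$ from below for $R>0$.

*Choice of a plan.* A plan $\sigma$ consists of a number $\tau\in[0,1]$, a separated double cloud, and a simple separated pair $f,g$. Put

$$G_\sigma(t,u)=uR+\tau\log\Psi(t,u)+(1-\tau)\log\int f^{1-t}g^t.$$

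The function $u\log\mathbb E[L_1^{(1-t)/u}\mid Y=y]$ is the perspective of a convex function, so it is jointly convex in $(t,u)$. Sums and products of log-convex functions are log-convex. Thus $G_\sigma$ is convex. It extends continuously to $[0,1]\times[0,\infty)$, and $G_\sigma-uR$ is bounded there.

We have $\sup_\sigma G_\sigma\ge-E(R)$ everywhere on this set. For $0<t<1$ and $u\ge1-t$, this is (8). For $0<u<1-t$, we have $b>1$ and the supremum is infinite. Indeed, $L_1$ may be multiplied by an independent positive variable of mean one and arbitrarily large $b$th moment, which by Jensen's inequality does not lower the separation. At boundary points, the claim follows by convexity along a segment to an interior point where the supremum is finite.

Fix $\varepsilon>0$. The compact sets $\{G_\sigma\le-E(R)-\varepsilon\}$ have empty intersection, and so do finitely many of them. By (i), some convex combination $\sum\theta_lG_{\sigma_l}$ is everywhere at least $-E(R)-\varepsilon$. Take $\tau=\sum\theta_l\tau_l$, mix the double clouds in proportion to $\theta_l\tau_l$, and mix the pairs in proportion to $\theta_l(1-\tau_l)$. Since the logarithm is concave, the resulting plan satisfies

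$$\inf G_\sigma\ge-E(R)-\varepsilon.\tag{11}$$

*The system.* Use equal priors. Call the first $\lfloor m/2\rfloor$ characters group 1 and the others group 2. For $k\le\tau n$, let $X_k=(Y_k,T_{1k},\dots,T_{mk})$. Under a reference law these features are independent, and $Y_k$ is distributed as $Y$. Given $Y_k$, the $T_{ik}$ are independent, with the conditional law of $L_1$ or $L_2$ according to the group of $i$. Character $i$ has density $T_{ik}$ relative to this law. Condition (2) is then exactly the separation of the double cloud.

Let $c$ be the first member of group 1 that maximizes $\prod_{k\le\tau n}T_{ik}$. The remaining features are stars with center $c$.

Let $Z_1$ be the final likelihood ratio of $c$ to the reference law, which equals this maximum. Let $Z_2$ be that of a fixed member of group 2. By (6),

$$P_e\ge\tfrac12\,\mathbb E\min(Z_1,Z_2),$$

where the expectation is under the reference law. Given the $Y_k$, the variables $Z_1$ and $Z_2$ are independent.

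*The estimate.* Fix a distribution $q$ on the values of $Y$, and condition on sequences $(Y_k)$ whose empirical distributions tend to $q$. These can be chosen to have total probability $\exp(-n\tau\,\mathrm{KL}(q\|P_Y)-o(n))$, where KL is the Kullback–Leibler divergence. Put

$$\kappa_1(s)=\tau\sum_yq(y)\log\mathbb E[L_1^s\mid y],$$

$$\kappa_2(s)=\tau\sum_yq(y)\log\mathbb E[L_2^s\mid y]+(1-\tau)\log\int f^{1-s}g^s.$$

Let $z_0=\inf_{s>0}(R+\kappa_1(s))/s$, and take $z<z'<z_0$. The function $sz'-\kappa_1(s)$ vanishes at $s=0$ and is at most $R-s(z_0-z')$, so its supremum over $s\ge0$ is less than $R$. By (iii), each member of group 1 has $\prod_kT_{ik}>e^{nz}$ with probability at least $e^{-nR'}$, for some $R'<R$ and all large $n$. These $e^{nR+o(n)}$ events are independent. Hence $Z_1>e^{nz}$ with conditional probability tending to 1.

Again by (iii), the conditional mean of $\min(e^{nz},Z_2)$ has exponential growth rate at least

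$$\sup_v[\min(z,v)-\kappa_2^*(v)]=\min_{0\le t\le1}[(1-t)z+\kappa_2(t)].$$

Let $z\uparrow z_0$, and note that $(1-t)z_0=\inf_{u>0}[uR+u\kappa_1((1-t)/u)]$. We obtain

$$\liminf\frac{\log P_e}n\ge\max_q\inf_{t,u}\Big[uR+u\kappa_1\Big(\frac{1-t}u\Big)+\kappa_2(t)-\tau\,\mathrm{KL}(q\|P_Y)\Big].$$

By (ii) the two operations may be interchanged. The maximum over $q$ is then $G_\sigma(t,u)$, by the identity $\max_q[\sum qh-\mathrm{KL}(q\|P_Y)]=\log\mathbb Ee^{h(Y)}$. Together with (11), this proves the first two assertions.

If only plans with $\tau=1$ are used, the same argument gives independent, identically distributed features, with $E_1$ in place of $E$. ∎

Since each feature may carry a copy of the earlier ones, $E(R)$ is also the exact exponent for features that form a Markov chain given $\Theta$.

## The capacity

For $0<a\le1$, let $\Gamma(a)=-\log\sup\mathbb E\|L\|_a$ over separated clouds. This is Gallager's function [6] at $\rho=1/a-1$, minimized subject to separation. Hölder's inequality gives, for $b\le1$,

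$$A(t,u)\ge(1-t)\Gamma(b)+t\Gamma(t).\tag{12}$$

Multiply the law of $Y$ by $h=\|L\|_a/\mathbb E\|L\|_a$, and divide $L$ by $h$. This preserves $\mathbb EL$, the separation and $\mathbb E\|L\|_a$, and makes $\|L\|_a$ constant. We call it *levelling*. Together with Jensen's inequality, it shows that

$$a\Gamma(a)=-\log\sup\mathbb EL^a.\tag{13}$$

Define, again over separated clouds,

$$C=\inf\mathbb E[L\log L].\tag{14}$$

**Theorem 4.** $E(R)>0$ if and only if $R<C$. If $n^{-1}\log m\to R>C$, there are separated systems of independent, identically distributed features with $P_e\to1$.

*Proof.* Let $R<R'<C$. We first show that

$$t\Gamma(t)\ge(1-t)R'\quad\text{for all }t\text{ near }1.\tag{15}$$

Otherwise, by (13), there are $t$ arbitrarily near 1 and separated clouds with $\mathbb Eh_t(L)<R'$, where

$$h_t(x)=\frac{tx+1-t-x^t}{1-t}.$$

The function $h_t$ is convex and nonnegative, and vanishes at 1. As $t\to1$, it tends to $x\log x-x+1$ uniformly on bounded sets.

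Fix a large $K$. For $t$ near 1 and $x\ge K$, convexity gives $h_t(x)\ge xh_t(K)/K\ge x(\log K-1)$. So with $\bar L=\min(L,K)$,

$$\gamma=\mathbb E(L-\bar L)\le R'/(\log K-1).$$

By subadditivity, the cloud $\bar L/(1-\gamma)$ has separation at least $\delta-\gamma$. Also $\mathbb Eh_t(\bar L)\le\mathbb Eh_t(L)$, so $\mathbb E[\bar L\log\bar L]\le R'+o(1)$ as $t\to1$. After a repair we find $C\le R'+O(1/\log K)$, which is false for large $K$. This proves (15).

For a simple separated pair, the ratio $g/f$ under the law $f$ is a separated cloud, as the star shows. Hence $B(t)\ge t\Gamma(t)$. By (12), $A(t,1-t)\ge t\Gamma(t)$ as well. Thus $E(R)\ge(1-t)(R'-R)>0$.

Now let $R>C$, and take a separated cloud with $\mathbb E[L\log L]<R''<R$. Use equal priors and the first stage of Theorem 3 throughout, with this cloud for both groups. Put $\Lambda_i=\prod_kT_{ik}$. For any decision function, the probability of correct recognition is at most

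$$P(\Lambda_1>e^{nR''}\mid\Theta=1)+e^{nR''}/m.$$

Given $\Theta=1$, the variables $\log T_{1k}$ are independent and identically distributed with mean $\mathbb E[L\log L]$. Both terms therefore tend to 0. So $E(R)=0$ for $R>C$, and also at $C$ by continuity. ∎

The bound (5) guarantees recognition only for $R<\beta$. We can now say when it loses nothing. Let $\xi=-\log(1-\delta)$.

**Theorem 5.** Always $\beta\le C\le\xi$, and $C=\beta$ if and only if $\beta=\xi$. In that case $E(R)=\max(\xi-R,0)$, and independent, identically distributed features attain it.

*Proof.* Let each feature be a random set that contains $\Theta$, and contains every other character independently with probability $1-\delta$. All distances equal $\delta$. With equal priors, $P_e\ge\frac12[1-(1-e^{-n\xi})^{m-1}]$. Hence $E(R)\le\max(\xi-R,0)$ and $C\le\xi$.

For a separated cloud, Jensen's inequality gives

$$e^{-\beta}\ge\mathbb E\sqrt{LL'}\ge(\mathbb E\sqrt L)^2\ge e^{-\mathbb E[L\log L]}.\tag{16}$$

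Thus $\beta\le C$. With (5), this settles the case $\beta=\xi$.

Suppose $C=\beta$. Along a minimizing sequence in (14), all terms of (16) tend to $e^{-C}$. Under the law with density $L$, the mean of $\log L$ tends to $C$, and that of $e^{-(\log L)/2}$ tends to $e^{-C/2}$. By strict convexity, $\log L\to C$ in probability under this law. So $L$ is within $o(1)$ in mean of a variable taking only the values 0 and $e^C$. On these two values the geometric mean equals the minimum. Hence $\mathbb E\min(L,L')\to e^{-C}$, and (3) gives $\delta\le1-e^{-C}$. Therefore $\beta=C=\xi$. ∎

## Distances of negative type

**Definition 2.** $D$ is of *negative type* if $\varphi$ is symmetric and $\sum c_ic_j\varphi(x_i,x_j)\le0$ whenever $\sum c_i=0$.

The difference, the squared Hellinger distance and the Jensen–Shannon divergence [5] have this property.

**Theorem 6.** If $D$ is of negative type, equality holds in (12). Consequently,

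$$E_1(R)=\sup_{0<a<1}\big[\Gamma(a)-(1/a-1)R\big].\tag{17}$$

*Proof.* Take clouds that nearly attain $\Gamma(b)$ and $\Gamma(t)$. Level them, make them independent, and let $Y=(Y_1,Y_2)$. Negative type, applied given $Y$, yields

$$2\mathbb E\varphi(L_1,L_2')\ge\mathbb E\varphi(L_1,L_1')+\mathbb E\varphi(L_2,L_2')\ge2\delta.$$

The double cloud is thus separated, and both norms in (7) are constant. This gives equality in (12). Then $A(t,u)-uR$ is the average, with weights $1-t$ and $t$, of the bracket in (17) at $a=b$ and $a=t$. ∎

In practice a given feature may distinguish only some of the pairs. For independent features, this does not reduce the capacity.

**Theorem 7.** Let $D$ be of negative type and $R<C$. Suppose that the features are independent given $\Theta$, that $m\le e^{nR}$, and that

$$\sum_{k=1}^nD(f_{ik},f_{jk})\ge n\delta\quad\text{for all }i\ne j.$$

Then $P_e\le Ke^{-cn}$, where $K,c>0$ depend only on $D,\delta,R$. By Theorem 4, $C$ cannot be replaced by a larger number.

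*Proof.* By (15), choose $a<1$ with $\Gamma(a)>\rho R$, where $\rho=1/a-1$. For a probability vector $\mu$ on the alphabet, put

$$d_k(\mu)=\sum_{i,j}\mu_i\mu_jD(f_{ik},f_{jk}).$$

This is Rao's quadratic entropy [14], and negative type makes it concave in $\mu$.

The supremum of $\mathbb E\|L\|_a$ over clouds of separation at least $d$ is nonincreasing in $d$, and concave by mixing. Its logarithm has a supporting line at $d=\delta$, of slope $-\lambda\le0$. With Lemma 1, this gives

$$\int\Big(\sum_i\mu_if_{ik}^a\Big)^{1/a}\le Me^{-\lambda d_k(\mu)},\qquad M=e^{\lambda\delta-\Gamma(a)}.\tag{18}$$

The value of the line at $d=0$ shows that $M\ge1$.

Let $H$ denote Shannon entropy, and define

$$V_k=\max_\mu\exp\Big\{\sum_i\mu_i\log w_i(k)+\frac{H(\mu)}a+\lambda\sum_{l\le k}d_l(\mu)\Big\}.$$

Then $V_0=(\sum p_i^a)^{1/a}\le m^\rho$.

Let $F(\mu)$ be the expression in braces with $w_i(k-1)$ in place of $w_i(k)$, and let $\mu^*$ maximize it. Characters of zero weight are omitted, and $\mu^*$ is positive on the others because of the entropy term. The function $F(\mu)+\mathrm{KL}(\mu\|\mu^*)/a$ is concave and stationary at $\mu^*$, so it is at most $F(\mu^*)$. Therefore

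$$V_k\le e^{F(\mu^*)}\max_\mu\exp\Big\{\sum_i\mu_i\log f_{ik}-\frac{\mathrm{KL}(\mu\|\mu^*)}a\Big\}=e^{F(\mu^*)}\Big(\sum_i\mu_i^*f_{ik}^a\Big)^{1/a}.$$

Since $e^{F(\mu^*)}\le V_{k-1}e^{\lambda d_k(\mu^*)}$, (18) gives $\int V_k\,dx_k\le MV_{k-1}$.

Apply this to any subset of the features whose distances total at least $\Delta$ for every pair. Denote the final weights by $w_i$, and list the $\ell$ characters of largest weight. Let $v_i$ be the smaller of $w_i$ and the $\ell$th largest weight. If the unlisted weight is nonzero, the vector $\mu_i\propto v_i^a$ has entries at most $1/\ell$. Substituting it shows that the final $V$ is at least

$$\Big(\sum v_i^a\Big)^{1/a}e^{\lambda\Delta(1-1/\ell)}.$$

The first factor is at least the unlisted weight. Integrating,

$$P(\Theta\text{ is not listed})\le m^\rho M^ne^{-\lambda\Delta(1-1/\ell)}.\tag{19}$$

Divide the features into $J$ blocks of size at most $\lceil n/J\rceil$. For each block, form a list from the features outside it, so that $\Delta=n\delta-\lceil n/J\rceil$ may be used. Since $\Gamma(a)>\rho R$, (19) is exponentially small once $J$ and $\ell$ are fixed and large.

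To each pair of characters assign, in advance, a block on which its distances total at least $n\delta/J$. Say that one character *beats* the other if it has the strictly larger likelihood on that block. Decide for a character that is on all $J$ lists and beats every other such character, if one exists.

Given $\Theta$, each block is independent of the list formed outside it. By (3) and the Cauchy–Schwarz inequality, the probability that some list contains a rival assigned to that list's block and not beaten by $\Theta$ is at most

$$J\ell\exp\Big(-\frac{(n\delta/J)^2}{2\lceil n/J\rceil}\Big).$$

If this does not happen and $\Theta$ is on all the lists, the decision is correct. The Bayes decision function does at least as well. ∎

## Applications and examples

Chu and Chueh proposed choosing the number of features from the required error probability $\alpha$. Let $N(m,\alpha)$ be the least $n$ with $P^*(m,n)\le\alpha$.

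**Corollary.** If $\alpha\le1/2$ and $m/\alpha\to\infty$, then

$$N(m,\alpha)\sim n_0=\inf_{0<t<1,\ u\ge1-t}\frac{u\log m+\log(1/\alpha)}{\min\{A(t,u),B(t)\}}.$$

For fixed $\alpha$, this is asymptotic to $(\log m)/C$.

*Proof.* By (8) and continuity, $n_0E((\log m)/n_0)=\log(1/\alpha)$. Thus $\log m<Cn_0$ and $\log(1/\alpha)\le\beta n_0$, so $n_0\to\infty$. Pass to a subsequence on which $(\log m)/n_0\to R\le C$. Then $(\log(1/\alpha))/n_0\to E(R)$.

For $\varepsilon>0$, we have $(1+\varepsilon)E(R/(1+\varepsilon))>E(R)$, so $(1+\varepsilon)n_0$ features suffice by Theorem 3. On the other hand, $(1-\varepsilon)n_0$ features do not suffice, by Theorem 3 if $R<C$ and by Theorem 4 if $R=C$. Since $P^*$ is nonincreasing in $n$, the first assertion follows. For fixed $\alpha$, necessarily $R=C$. ∎

We close with three examples.

(a) *Bhattacharyya and Chernoff distances.* Let $D=1-\int f^sg^{1-s}$, with $0<s<1$. For a separated pair, the Cauchy–Schwarz inequality gives $\int\sqrt{fg}\le1-\delta$. Thus $\beta=\xi$, and by Theorem 5 the classical bound (5) has the best exponent at every rate below capacity.

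(b) *The difference.* Let $D=\frac12\int|f-g|$. Reducing a pair to the indicator of $\{g>f\}$, and then moving $g$ toward $f$ until the difference is $\delta$, gives

$$B(t)=-\log\max_{0\le x\le1-\delta}\big[x^{1-t}(x+\delta)^t+(1-x)^{1-t}(1-x-\delta)^t\big].\tag{20}$$

In particular, $\beta=-\frac12\log(1-\delta^2)$. With $V$ uniform on $[-1,1]$ and $\rho=1/a-1>0$, we claim that

$$\Gamma(a)=\max_{0\le s<1}\big[-\log(1-s\delta)-\rho\log\mathbb E(1-sV)^{-1/\rho}\big],\tag{21}$$

$$C=\max_{\lambda>0}\Big[\lambda\delta-\log\frac{\sinh\lambda}\lambda\Big].\tag{22}$$

Represent a cloud as $L=q(Y,V)$, with $V$ independent of $Y$ and $q$ nondecreasing in $V$. Its separation is then $\mathbb E[VL]$. Hölder's inequality gives

$$\|L\|_a\le\mathbb E[L(1-sV)\mid Y]\,\big(\mathbb E(1-sV)^{-1/\rho}\big)^\rho,$$

with equality for $L\propto(1-sV)^{-1/(1-a)}$. The separation of this $L$ runs from 0 to 1 as $s$ does, so it equals $\delta$ for some $s$. Approximation by step functions, followed by a repair, proves (21).

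Similarly, $\mathbb E[L\log L]\ge\lambda\mathbb E[VL]-\log\mathbb Ee^{\lambda V}$, with equality only for $L_\lambda=\lambda e^{\lambda V}/\sinh\lambda$. Choosing $\coth\lambda-1/\lambda=\delta$ proves (22). This last extremal problem is the known one of minimizing the Theil index for a given Gini index [12].

Formulas (20) and (21), with Theorem 6, make $E(R)$ explicit. By (3), it is the least exponent among all the distances considered.

Independent features attain this exponent on an interval below $C$. Indeed, $B(t)/(1-t)$ is the least Rényi divergence of order $t$ among the binary pairs in (20). By monotonicity and compactness, it increases as $t\uparrow1$ to their least Kullback–Leibler divergence. The latter exceeds $C$, since the minimizing ratio $g/f$ has separation $\delta$ but only two values, and so is not $L_\lambda$.

Also, $\Gamma(a)/(1/a-1)$ is at most the Rényi divergence of order $a$ of $L_\lambda$ from the uniform law, which increases strictly to $C$. Hence there is $a_0<1$ with $B(a)\ge\Gamma(a)$ for $a\ge a_0$, and there is $R_0<C$ such that the terms $a<a_0$ in (17) are nonpositive for $R\ge R_0$. Taking $t=b=a$ in (8) gives $E=E_1$ on $[R_0,C]$, and Theorem 3 applies.

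(c) *Binary features.* Let the features be independent, with $P(X_k=1\mid\Theta=i)=\theta_{ik}$. No binary feature can satisfy (2) for a large alphabet, but Theorem 7 applies. If $\sum_k|\theta_{ik}-\theta_{jk}|\ge n\delta$ for all $i\ne j$, and $m\le e^{nR}$ with $R$ below (22), then $P_e$ is exponentially small. We do not claim that (22) is the best rate for binary features.

The table compares the number of features called for by (5) with the exact requirement, for the difference, fixed $\alpha$ and $m\to\infty$.

Table: Features required per unit of $\log m$

| $\delta$ | Sum over pairs, $1/\beta$ | Exact, $1/C$ |
|---|---|---|
| .1 | 199 | 66.5 |
| .3 | 21.2 | 7.20 |
| .5 | 6.95 | 2.45 |
| .7 | 2.97 | 1.11 |
| .9 | 1.20 | .501 |

By Theorem 4, the last column is the same whether or not the features are independent.
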